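# The number of kernel evaluations needed to estimate a regular conditional functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular conditional functional of order $k\ge2$ is a surface on $[0,1]^{kp}$, obtained by integrating a kernel $g$ against $k$ conditional laws of $X$ given $Z$. Conditional U-statistics estimate it with up to $n^k$ evaluations of $g$. We ask how many evaluations are needed under uniform loss, when $g$ is a bounded black box, the density of $Z$ is bounded above and below, and the surface is $\alpha$-Hölder. Suppose that the conditional law has a density with respect to the law of $X$ that is $s$-Hölder in the covariate, with $0\le s\le\alpha$. Up to logarithmic factors, we prove that $n$ evaluations suffice for the minimax rate if and only if $4s\ge\max(\alpha,2\alpha-p)$. To the same precision, we find the minimax risk for every sample size and every budget when $\alpha\le p+4s$ or $k=2$. In the first case it has three regimes and does not depend on $k$. The lower bounds cover adaptive procedures. Operations other than evaluations of $g$ are not counted.

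## 1. Introduction

We observe $n$ independent copies of $(X,Z)$, where $Z\in[0,1]^p$ and $X$ belongs to an infinite measurable space $\mathcal X$ with measurable singletons, such as $\mathbb R$. Write $\mu$ for the law of $X$ and $P_z$ for its conditional law given $Z=z$. For $g:\mathcal X^k\to\mathbb R$ and signed measures $\mu_1,\dots,\mu_k$, put $g[\mu_1,\dots,\mu_k]:=\int g\,d(\mu_1\otimes\cdots\otimes\mu_k)$. The object of interest is
$$\theta(z_1,\dots,z_k):=g[P_{z_1},\dots,P_{z_k}].$$

Stute [17] estimates $\theta$ by a weighted average of $g$ over all $k$-tuples of observations; see also Dony and Mason [7]. The cost of recovering the whole surface in this way is one of the motivations of Derumigny [5]. Extending [6], he computes Stute's estimator at selected points and fits a regression model to these values. Predictions then become cheap, but the first step still uses complete conditional U-statistics. We study how far any method can reduce this cost.

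A *procedure with budget $M$* receives the sample, evaluates $g$ at no more than $M$ points of $\mathcal X^k$, and returns a function $\hat\theta$. It may be randomized. Each point may depend on the sample and on the earlier values of $g$, and need not consist of observations. The procedure has no other access to $g$.

If we only know that $\theta$ is $\alpha$-Hölder, the smallest worst-case uniform error is
$$n^{-\alpha/(2\alpha+p)}+M^{-\alpha/(2\alpha+kp)},$$
up to logarithmic factors. The sample size faces the dimension $p$, but the budget faces the dimension $kp$.

Our main result concerns the case where $dP_z/d\mu$ is $s$-Hölder in $z$, with $0\le s\le\alpha$. The value $s=0$ only means that this density is bounded. Define
$$\kappa:=\max\Big\{\frac p\alpha,\ \frac{2p}{p+4s},\ 1+\frac{p-4s}{\alpha}\Big\},\qquad \kappa_j:=\min\Big\{\kappa,\frac{jp}{\alpha}\Big\}.\tag{1}$$
If $\alpha\le p+4s$, then for every $k\ge2$ the minimax error is, up to logarithmic factors,
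$$n^{-\alpha/(2\alpha+p)}+M^{-1/(2+\kappa)}.$$
For example, when $\alpha\le p$ and $s=0$, accuracy $\varepsilon$ requires $\varepsilon^{-2-p/\alpha}$ observations and $\varepsilon^{-3-p/\alpha}$ evaluations. A bounded density thus removes the order $k$ from the exponent, although the cost remains superlinear in the sample size.

For arbitrary $\alpha$, we prove the lower bound with $\kappa_2$ and the upper bound with $\kappa_k$. These differ when $k\ge3$ and $\alpha>p+4s$, and we do not close this gap. They nevertheless decide in all cases whether a nearly linear budget is enough.

Saving evaluations by subsampling goes back to the incomplete U-statistics of Blom [3]. See [4, 14] for the resulting accuracy, and Song, Chen and Kato [16] for localized statistics. Park et al. [12] estimate conditional functionals by kernel ridge regression. The term $n^{-\alpha/(2\alpha+p)}$ agrees with Stute's limit theorem and, for $k=2$, with the minimax results of Graham, Niu and Powell [10]. Heinrich and Sindambiwe [11] determine the complexity of parametric integration, where the parameter enters the integrand and the measure is known. Here it enters measures that can only be sampled. To our knowledge, the exponent (1) is new.

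The proofs borrow several ideas. The estimator combines a sparse tensor expansion [15], a regularized skeleton decomposition [9], and the sampling of arrays in weak norms [8]. The lower bound hides one correlated pair among many vectors, as in Valiant's light bulb problem [19]. It then uses a noisy version of the Gaussian distinguishing problem of Aaronson and Ambainis [1], which we treat by the interpolation method of [2, 13].

Section 2 constructs the estimator. Section 3 gives the lower bounds and the minimax risk, and Section 4 discusses examples. The proofs are in the Appendix.

## 2. Theoretical properties of the estimator $\hat\theta$

For $a>0$, let $d=\lceil a\rceil-1$. The norm $\|\cdot\|_{(a)}$ is the maximum of the sup norms of the derivatives of order at most $d$ and of the $(a-d)$-Hölder seminorms of those of order $d$. We set $\|\cdot\|_{(0)}:=\|\cdot\|_\infty$. Fix $k\ge2$, $p\ge1$, $\alpha>0$, $s\in[0,\alpha]$, $L>1$ and $0<f_{\min}\le1\le f_{\max}$. Constants $c,C$ depend only on these parameters.

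**Assumption 1.** $\|g\|_\infty\le1$, and $Z$ has a density between $f_{\min}$ and $f_{\max}$ on $[0,1]^p$.

**Assumption 2.** $\|\theta\|_{(\alpha)}\le L$.

**Assumption 3.** $P_z(dx)=\pi(x,z)\mu(dx)$, with $\sup_x\|\pi(x,\cdot)\|_{(s)}\le L$.

No regularity in $x$ is required. Assumption 3 plays the role of the differentiability condition on the joint density in [5], with a different norm and an order that may be smaller than $\alpha$. A surface can indeed be much smoother than the conditional law. For instance, if $g=\mathbf 1\{x_1\le x_2\}$ and every $P_z$ is continuous and symmetric about zero, then $\theta\equiv1/2$.

In this section, $0<\varepsilon\le1/3$ and $n\ge4k\varepsilon^{-2-p/\alpha}$. We write $a\lesssim b$ if $a\le Cb\log^C(1/\varepsilon)$. An event has *high probability* if, for any prescribed $D$, its complement has probability $O(\varepsilon^D)$, the constants being allowed to depend on $D$.

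### 2.1. A multilevel expansion of $\theta$

Split the sample into parts $S_1,\dots,S_k$ of size $\lfloor n/(2k)\rfloor$ and a remainder $S_0$. Let $J$ be the largest integer with $2^J\le\varepsilon^{-1/\alpha}$.

For $0\le j\le J$, consider the least squares polynomial fit of degree $\lceil\alpha\rceil$, based on $S_l$, in the dyadic cube of side $2^{-j}$ containing $z$. Let $W_{j,i}(z)$ be the weight of observation $i\in S_l$ in the fitted value at $z$, and put $W_{-1,i}:=0$. If some fit is not unique, we return $\hat\theta=0$.

Fix interpolation nodes for this degree in the open unit cube, and rescale them to every dyadic cube. Let $\mathcal V_j$ be the set of nodes of level $j$, nodes of different levels being regarded as distinct. Let $\psi_\nu$ be the Lagrange polynomial of the node $\nu$, extended by zero outside its cube. For $\nu\in\mathcal V_j$, define
$$w_{\nu,i}:=W_{j,i}(\nu)-W_{j-1,i}(\nu),\qquad \hat\Delta^l_\nu:=\sum_{i\in S_l}w_{\nu,i}\delta_{X_i},\qquad \Delta^l_\nu:=\sum_{i\in S_l}w_{\nu,i}P_{Z_i}.$$
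For $\boldsymbol\nu=(\nu_1,\dots,\nu_k)$, set $\psi_{\boldsymbol\nu}:=\psi_{\nu_1}\otimes\cdots\otimes\psi_{\nu_k}$ and $\beta_{\boldsymbol\nu}:=g[\Delta^1_{\nu_1},\dots,\Delta^k_{\nu_k}]$.

**Lemma 1.** *Under Assumptions 1 and 2, the covariates of $S_1,\dots,S_k$ satisfy the following with high probability.*

*(a) For all $l$ and $\nu$, $\sum_{i\in S_l}|w_{\nu,i}|\le C$ and $\sum_{i\in S_l}w_{\nu,i}^2\le C\varepsilon^2$.*

*(b) $\|\theta-\sum_{\boldsymbol\nu}\beta_{\boldsymbol\nu}\psi_{\boldsymbol\nu}\|_\infty\le C\varepsilon$.*

*(c) If Assumption 3 also holds, $|d\Delta^l_\nu/d\mu|\le C2^{-js}$ for $\nu\in\mathcal V_j$.*

This lemma is proved in B.1. A *Monte Carlo draw* from $\hat\Delta^l_\nu$ selects $X_i$ with probability proportional to $|w_{\nu,i}|$ and gives it the weight $\operatorname{sign}(w_{\nu,i})\sum_{i'\in S_l}|w_{\nu,i'}|$. All draws below are independent.

### 2.2. Estimation of a block of coefficients

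A *block* is a set $\mathcal V_{j_1}\times\cdots\times\mathcal V_{j_k}$. For a given block, put
$$N_l:=2^{j_lp},\qquad A_l:=2^{-j_ls},\qquad R:=\prod_lN_l,\qquad A:=\prod_lA_l.$$
Estimating each coefficient separately costs about $R\varepsilon^{-2}$ evaluations. For large blocks, we instead represent all the measures $\Delta^l_\nu$ on a common set of anchor points.

Suppose that $A>\varepsilon$, and let $\lambda:=\varepsilon/A$ and $m:=\lceil\lambda^{-2}\rceil$. Let $Y_{l,i}$, for $l\le k$ and $i\le m$, be the $X$-values of the first $km$ observations of $S_0$. They define the array
$$\Gamma(i_1,\dots,i_k):=g(Y_{1,i_1},\dots,Y_{k,i_k}).$$
We write $\|u\|^2:=m^{-1}\sum_iu(i)^2$ and $\Gamma[u_1,\dots,u_k]:=m^{-k}\sum_{\mathbf i}\Gamma(\mathbf i)\prod_lu_l(i_l)$.

**Lemma 2.** *From $m^2$ entries of $\Gamma$, one can construct an array $\tilde\Gamma$ with entries in $[-1,1]$ such that, with high probability,*
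$$\sup_{\|u_1\|,\dots,\|u_k\|\le1}\big|(\tilde\Gamma-\Gamma)[u_1,\dots,u_k]\big|\lesssim\lambda.$$

Given a number $B>0$, the *anchor estimator* is computed as follows.

1. For each $l$, draw $I_1,\dots,I_m$ uniformly from $\{1,\dots,m\}^{k-1}$. Let $g_{l,t}(x)$ be the value of $g$ with $x$ in position $l$ and the anchors indexed by $I_t$ elsewhere. Evaluate the matrix $G_l:=(m^{-1}g_{l,t}(Y_{l,i}))_{t,i}$.
2. For each $\nu\in\mathcal V_{j_l}$ and $t\le m$, estimate $b^l_\nu(t):=A_l^{-1}\int g_{l,t}\,d\hat\Delta^l_\nu$ from $\lceil B/(mN_l)\rceil$ Monte Carlo draws. Call the result $\hat b^l_\nu(t)$.
3. With $G_l^\dagger:=(G_l^TG_l+\lambda^2I)^{-1}G_l^T$, set
$$\hat\beta_{\boldsymbol\nu}:=A\,\tilde\Gamma\big[G_1^\dagger\hat b^1_{\nu_1},\dots,G_k^\dagger\hat b^k_{\nu_k}\big].$$

**Proposition 3.** *Let Assumptions 1–3 hold, and put $\tau_l:=N_l/(B\lambda^2A_l^2)$. Suppose that*
$$\tau_l\le1\ \text{ for all } l,\qquad \tau_l\tau_{l'}\le\lambda^2\ \text{ for all } l\ne l'.\tag{2}$$
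*Then the anchor estimator uses at most $C(B+m^2)$ evaluations. With high probability, $|\hat\beta_{\boldsymbol\nu}-\beta_{\boldsymbol\nu}|\lesssim\varepsilon$ throughout the block.*

Lemma 2 and Proposition 3 are proved in B.2 and B.3. Condition (2) allows the vectors $G_l^\dagger\hat b^l_\nu$ to consist mostly of noise. Their noises are independent and average out in the multilinear form.

### 2.3. Non-asymptotic bound for $\hat\theta$

> **Algorithm 1.** *Input:* the sample, $\varepsilon$, and an exponent $\bar\kappa$.
>
> For each block, apply the first rule whose condition holds.
>
> 1. If $R\le\varepsilon^{-\bar\kappa}$, let each $\hat\beta_{\boldsymbol\nu}$ be the Monte Carlo estimate of $g[\hat\Delta^1_{\nu_1},\dots,\hat\Delta^k_{\nu_k}]$ from $\lceil\varepsilon^{-2}\rceil$ tuples.
> 2. If $A\le\varepsilon$, set $\hat\beta_{\boldsymbol\nu}:=0$.
> 3. Otherwise, use the anchor estimator with $B:=\varepsilon^{-2-\bar\kappa}$.
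>
> *Output:* $\hat\theta:=\sum_{\boldsymbol\nu}\hat\beta_{\boldsymbol\nu}\psi_{\boldsymbol\nu}$, clipped to $[-1,1]$.

**Theorem 4.** *Take $\bar\kappa=\kappa_k$ under Assumptions 1–3, or $\bar\kappa=kp/\alpha$ under Assumptions 1 and 2 alone. Then Algorithm 1 uses at most $C\varepsilon^{-2-\bar\kappa}\log^k(1/\varepsilon)$ evaluations, and $\mathbb E\|\hat\theta-\theta\|_\infty\lesssim\varepsilon$.*

The proof is in B.4. All evaluations are at tuples of distinct observations, which can be chosen before any value of $g$ is seen.

## 3. Theoretical limits for arbitrary procedures

Define
$$\mathcal R_s(n,M):=\inf\ \sup\ \mathbb E\|\hat\theta-\theta\|_\infty.$$
The infimum is over procedures with budget $M$. The supremum is over kernels $g$ and laws of $(X,Z)$ satisfying Assumptions 1–3. Let $\mathcal R(n,M)$ be the same quantity without Assumption 3.

### 3.1. Non-asymptotic lower bounds

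**Theorem 5.** *For all $n,M\ge3$,*
$$\mathcal R_s(n,M)\ge c\,n^{-\alpha/(2\alpha+p)}+c\,\frac{M^{-1/(2+\kappa_2)}}{\log^5(nM)},$$
$$\mathcal R(n,M)\ge c\,n^{-\alpha/(2\alpha+p)}+c\,M^{-\alpha/(2\alpha+kp)}.$$

The theorem is proved in Appendix C. The difficulty is that a procedure can use the same observation many times and learn about it, as the anchor estimator does. Evaluations therefore cannot be treated as independent noisy values of $\theta$.

In our construction, every observation carries a hidden Gaussian vector whose mean depends on the covariate, and $g$ is a noisy inner product. We reveal the centered vectors and keep two of the means secret. Apart from a small bilinear term, evaluations become linear measurements of these two means. The following lemma then applies.

**Lemma 6.** *Let $U,V\subset\mathbb R^m$ be finite nonempty sets with $|u\cdot v|\le\chi$ for all $u\in U$ and $v\in V$. A test makes at most $T$ adaptive measurements of $(a,b)$. Each is of the form $t\,a\cdot u+\zeta$ or $t\,b\cdot v+\zeta$, with $|t|\le1$, $u\in U$, $v\in V$ and a fresh $\zeta\sim\mathcal N(0,1)$. Its acceptance probabilities when $a,b$ are independent $\mathcal N(0,I_m)$, and when $a=b\sim\mathcal N(0,I_m)$, differ by at most*
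$$CT\chi\sqrt{\log(|U|+|V|)}.$$

### 3.2. The minimax risk and the threshold for a linear budget

Write $\approx$ for equality up to constants and powers of $\log(nM)$.

**Corollary 7.** *Let $k\ge2$ and $0\le s\le\alpha$.*

*(i) If $\alpha\le p+4s$, then $\mathcal R_s(n,M)\approx n^{-\alpha/(2\alpha+p)}+M^{-1/(2+\kappa)}$.*

*(ii) If $k=2$ and $\alpha>p+4s$, then $\mathcal R_s(n,M)\approx n^{-\alpha/(2\alpha+p)}+M^{-\alpha/(2\alpha+2p)}$.*

*(iii) For every $k$ and $\alpha$, under Assumptions 1–3, a budget $n\log^{O(1)}n$ can attain the risk $n^{-\alpha/(2\alpha+p)}\log^{O(1)}n$ if and only if*
$$4s\ge\max(\alpha,\,2\alpha-p).$$

*(iv) $\mathcal R(n,M)\approx n^{-\alpha/(2\alpha+p)}+M^{-\alpha/(2\alpha+kp)}$.*

This is deduced from Theorems 4 and 5 in C.5.

## 4. Applications and examples

Let $M^*$ be the budget needed to attain the rate $n^{-\alpha/(2\alpha+p)}$. For a scalar covariate, Corollary 7 gives the following values, up to logarithmic factors.

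| Surface | Order | Conditional law | $M^*$ |
|---|---|---|---|
| $\alpha=1$ | $k\ge2$ | no Assumption 3 | $n^{(k+2)/3}$ |
| $\alpha=1$ | $k\ge2$ | $0\le s\le1/4$ | $n^{4(1-s)/3}$ |
| $\alpha=1$ | $k\ge2$ | $s\ge1/4$ | $n$ |
| $\alpha=2$ | $k=2$ | $0\le s\le1/4$ | $n^{6/5}$ |
| $\alpha=2$ | $k\ge2$ | $1/4\le s\le3/4$ | $n^{8(1+2s)/(5+20s)}$ |
| $\alpha=2$ | $k\ge2$ | $s\ge3/4$ | $n$ |

The finite-sample analysis of the penalized regression in [5] uses its first step only through a bound on the largest error at the selected points. Algorithm 1 can therefore replace that step. Conversely, Theorem 5 applies to any such two-step method used to estimate a Hölder surface, whatever its link, dictionary and penalty. It does not apply to a correctly specified model of fixed dimension.

The lower bounds concern the worst bounded kernel. A known kernel, such as the one defining Kendall's tau, may have structure that allows faster computation.

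For $k=2$, Algorithm 1 runs in polynomial time. For $k\ge3$, our proof of Lemma 2 uses an exhaustive search, so Theorem 4 bounds only the number of evaluations. When $s=\alpha$, however, $\kappa=p/\alpha$ and $R>\varepsilon^{-\kappa}$ implies $A<\varepsilon$. The anchor estimator is then never used. In that case the whole computation takes nearly linear time for every $k$, and each prediction costs $O(\log^kn)$ operations.

## Appendix A. Notations and standard inequalities

For an array, $\|\cdot\|$ is the root mean square of its entries, and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. The ordinary Euclidean norm and product are written $|u|$ and $u\cdot v$. Let $\Gamma_lu$ be the array obtained by averaging $\Gamma$ against $u$ in position $l$. Then
$$|\Gamma[u_1,\dots,u_k]|\le\|\Gamma_lu_l\|\prod_{l'\ne l}\|u_{l'}\|.\tag{3}$$

We use the matrix Chernoff inequality [18, Theorem 1.1] in the following form. Suppose that independent positive semidefinite $m\times m$ matrices have norms at most $r$ and that their sum has mean $I$. Then the sum dominates $I/2$ with probability at least $1-me^{-1/(8r)}$.

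Let $\eta_1,\dots,\eta_d$ be vectors whose coordinates are all independent, centered and sub-Gaussian with variance proxy one. For $q\ge2$,
$$\Big\|\sum_{\mathbf t}c_{\mathbf t}\,\eta_1(t_1)\cdots\eta_d(t_d)\Big\|_{L^q}\le(C\sqrt q)^d\Big(\sum_{\mathbf t}c_{\mathbf t}^2\Big)^{1/2}.\tag{4}$$
For $d=1$ this is the usual moment bound. For the induction step, apply that bound to $\eta_d$ conditionally on the other vectors, and then use the triangle inequality in $L^{q/2}$.

## Appendix B. Proofs for the estimator

### B.1. Proof of Lemma 1

Let $n'=\lfloor n/(2k)\rfloor$. Every cube $Q$ of level at most $J$ has volume $|Q|\ge\varepsilon^{-2}/n'$. In the monomial basis rescaled to $Q$, the expected Gram matrix of the fit has smallest eigenvalue at least $cn'|Q|$.

Apply Bernstein's inequality to its entries. Except with probability $Ce^{-c\varepsilon^{-2}}$, the Gram matrix has smallest eigenvalue at least $cn'|Q|/2$, and $Q$ contains at most $Cn'|Q|$ points. A union bound covers all the cubes. Consequently $|W_{j,i}(z)|\le C\varepsilon^2$ and $\sum_i|W_{j,i}(z)|\le C$, which gives (a).

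The difference $W_{j,i}-W_{j-1,i}$ is a polynomial on each cube of level $j$. Hence $\sum_\nu\psi_\nu w_{\nu,i}=W_{J,i}$, and
$$\sum_{\boldsymbol\nu}\beta_{\boldsymbol\nu}\psi_{\boldsymbol\nu}(z_1,\dots,z_k)=\sum_{i_1\in S_1,\dots,i_k\in S_k}\theta(Z_{i_1},\dots,Z_{i_k})\prod_lW_{J,i_l}(z_l).$$
These weights reproduce the Taylor polynomial of $\theta$ at $(z_1,\dots,z_k)$. The remainder is at most $C2^{-J\alpha}\le C\varepsilon$, which proves (b).

In the same way, $|\sum_iW_{j,i}(z)\pi(x,Z_i)-\pi(x,z)|\le C2^{-js}$. Subtracting two consecutive levels gives (c) for $j\ge1$. For $j=0$, use (a) and $|\pi|\le L$. $\square$

From now on, we condition on covariates of $S_1,\dots,S_k$ for which Lemma 1 holds. The anchors remain independent with law $\mu$.

### B.2. Proof of Lemma 2

For $k=2$, evaluate every entry. In general, take a $\lambda$-net of the unit ball of $(\mathbb R^m,\|\cdot\|)$ with at most $(3/\lambda)^m$ elements. For $u_1,\dots,u_k$ in the net, let $\phi$ be the array $u_1\otimes\cdots\otimes u_k$ clipped to $[-1/\lambda,1/\lambda]$. Then $\|\phi\|\le1$. The mean absolute change caused by clipping is at most $\lambda\|u_1\otimes\cdots\otimes u_k\|^2\le\lambda$.

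Draw $m^2$ independent uniform indices, and let $\hat e(\phi)$ be the average of $\Gamma\phi$ over them. Put $x:=Cm\log(1/\varepsilon)$. Since $\lambda\ge\varepsilon$, Bernstein's inequality and a union bound give, with high probability,
$$\max_\phi|\hat e(\phi)-\langle\Gamma,\phi\rangle|\le C\Big(\frac{\sqrt x}{m}+\frac{x}{\lambda m^2}\Big)\lesssim\lambda.$$
Let $\tilde\Gamma$ minimize the left side over all arrays with entries in $[-1,1]$. Then $|\langle\tilde\Gamma-\Gamma,\phi\rangle|\lesssim\lambda$ for every $\phi$. Undoing the clipping costs at most $2\lambda$, and passing from the net to the ball costs at most $2k\lambda$. $\square$

### B.3. Proof of Proposition 3

The arrays $\tilde\Gamma,G_1,\dots,G_k$ need $(k+1)m^2$ evaluations. Step 2 needs at most $C\sum_l(B+mN_l)$, and $mN_l\le2B\tau_l\le2B$. This proves the bound on the cost.

The bounds below hold with high probability. Each union bound involves a number of events that is polynomial in $1/\varepsilon$.

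**The sampled matrices.** Condition on the anchors. Let $\gamma_t:=(g_{l,t}(Y_{l,i}))_i$, and let $H_t$ be the operator $u\mapsto\langle\gamma_t,u\rangle\gamma_t$. Then $G_l^TG_l=m^{-1}\sum_tH_t$. The $H_t$ are independent, have norm at most one, and have mean $\Sigma:=\Gamma_l^*\Gamma_l$.

Put $r:=C\log(1/\varepsilon)/m$. We claim that $\Sigma\preceq2G_l^TG_l+rI$. This is trivial if $r\ge1$. Otherwise, apply the matrix Chernoff inequality to
$$m^{-1}(\Sigma+rI)^{-1/2}(H_t+rI)(\Sigma+rI)^{-1/2},$$
whose norms are at most $2/(mr)$. It follows that $\|\Gamma_lu\|\lesssim\|G_lu\|+\lambda\|u\|$ for all $u$. The singular value decomposition of $G_l$ now gives, in operator norm,
$$\|G_l^\dagger\|\le\lambda^{-1},\qquad\|G_l^\dagger G_l\|\le1,\qquad\|\Gamma_lG_l^\dagger\|\lesssim1,\qquad\|\Gamma_l(I-G_l^\dagger G_l)\|\lesssim\lambda.\tag{5}$$

**The error without Monte Carlo noise.** Fix $\boldsymbol\nu$, and write $b_l:=b^l_{\nu_l}$. Let $u_l$ be the vector of values of $A_l^{-1}d\Delta^l_{\nu_l}/d\mu$ at $Y_{l,1},\dots,Y_{l,m}$. Its entries are bounded by Lemma 1(c). The mean of $\Gamma[u_1,\dots,u_k]$ is $\beta_{\boldsymbol\nu}/A$, so the bounded differences inequality gives
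$$\big|\Gamma[u_1,\dots,u_k]-\beta_{\boldsymbol\nu}/A\big|\lesssim m^{-1/2}\le\lambda.\tag{6}$$

The function $g_{l,t}$ is independent of $S_l$ and of the anchors in position $l$. Given this function, both $b_l(t)$ and $(G_lu_l)(t)$ have mean $A_l^{-1}\int g_{l,t}\,d\Delta^l_{\nu_l}$. By Hoeffding's inequality and Lemma 1(a),
$$\|b_l-G_lu_l\|\lesssim\varepsilon/A_l+m^{-1/2}\le2\lambda.$$
Set $\bar u_l:=G_l^\dagger b_l$. By (5), $\|\bar u_l\|\lesssim1$ and $\|\Gamma_l(\bar u_l-u_l)\|\lesssim\lambda$. Replace the $u_l$ by the $\bar u_l$ one at a time in (6), using (3), and then apply Lemma 2. We obtain
$$\big|\tilde\Gamma[\bar u_1,\dots,\bar u_k]-\beta_{\boldsymbol\nu}/A\big|\lesssim\lambda.\tag{7}$$

**The Monte Carlo noise.** Condition on everything except the draws of Step 2, and let $\eta_l:=\hat b^l_{\nu_l}-b_l$. Its coordinates in an orthonormal basis for $\|\cdot\|$ are the $\eta_l(t)/\sqrt m$. They are independent, centered and sub-Gaussian, with variance proxy at most
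$$\frac{CN_l}{BA_l^2}=C\lambda^2\tau_l.$$
Expand $\tilde\Gamma[\bar u_1+G_1^\dagger\eta_1,\dots,\bar u_k+G_k^\dagger\eta_k]$ according to the set $F$ of positions that carry noise. The term $F=\emptyset$ is handled by (7).

Suppose that $|F|\ge2$. Contracting $\tilde\Gamma$ with the $\bar u_l$, $l\notin F$, gives a form of Hilbert–Schmidt norm $\lesssim1$. Composition with each $G_l^\dagger$ multiplies this norm by at most $1/\lambda$. By (4) with $q$ of order $\log(1/\varepsilon)$, and by (2), the term is
$$\lesssim\prod_{l\in F}\tau_l^{1/2}\le\lambda.$$

Suppose that $F=\{l\}$, and write $\tilde\Gamma=\Gamma+(\tilde\Gamma-\Gamma)$. By (3), (5) and Lemma 2, the linear form
$$\eta\mapsto\tilde\Gamma[\bar u_1,\dots,G_l^\dagger\eta,\dots,\bar u_k]$$
has norm $\lesssim\|\Gamma_lG_l^\dagger\|+\lambda\|G_l^\dagger\|\lesssim1$. This term is therefore $\lesssim\lambda\tau_l^{1/2}\le\lambda$.

Multiplying by $A$ gives $|\hat\beta_{\boldsymbol\nu}-\beta_{\boldsymbol\nu}|\lesssim A\lambda=\varepsilon$. $\square$

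### B.4. Proof of Theorem 4

We show that each block costs at most $C\varepsilon^{-2-\bar\kappa}$ and that its errors are $\lesssim\varepsilon$ with high probability.

Under Rule 1 the cost is clear. Lemma 1(a) and the bounded differences inequality give $|g[\hat\Delta^1_{\nu_1},\dots,\hat\Delta^k_{\nu_k}]-\beta_{\boldsymbol\nu}|\lesssim\varepsilon$. Hoeffding's inequality bounds the Monte Carlo error in the same way. If $\bar\kappa=kp/\alpha$, no other rule is used.

Under Rule 2, Lemma 1(c) gives $|\beta_{\boldsymbol\nu}|\le CA\le C\varepsilon$.

Under Rule 3, we have $\bar\kappa=\kappa$ and $R>\varepsilon^{-\kappa}$. Put $\sigma:=s/p$, so that $\lambda=\varepsilon R^\sigma$. Since $\kappa(1+4\sigma)\ge2$,
$$m^2\le4\varepsilon^{-4}R^{-4\sigma}\le4\varepsilon^{-4+4\sigma\kappa}\le4B.$$
Since $\kappa\ge p/\alpha$,
$$\tau_l=N_l^{1+2\sigma}R^{-2\sigma}\varepsilon^\kappa\le N_l\varepsilon^\kappa\le1.$$
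Finally, for $l\ne l'$,
$$\lambda^{-2}\tau_l\tau_{l'}=(N_lN_{l'})^{1+2\sigma}R^{-6\sigma}\varepsilon^{2\kappa-2}.$$
If $\sigma\le1/4$, this is at most
$$(N_lN_{l'})^{1-4\sigma}\varepsilon^{2\kappa-2}\le\varepsilon^{2(\kappa-1-(p-4s)/\alpha)}\le1.$$
If $\sigma>1/4$, it is at most
$$R^{1-4\sigma}\varepsilon^{2\kappa-2}\le\varepsilon^{\kappa(1+4\sigma)-2}\le1.$$
Thus Proposition 3 applies.

There are $(J+1)^k$ blocks. Within each one, $\sum_{\boldsymbol\nu}|\psi_{\boldsymbol\nu}|\le C$ everywhere. Lemma 1(b) now gives $\|\hat\theta-\theta\|_\infty\lesssim\varepsilon$ with high probability. The loss never exceeds $2$, so the same bound holds in expectation. $\square$

## Appendix C. Proofs of the lower bounds

### C.1. Proof of Lemma 6

Condition on the internal randomness of the test, and add null measurements so that there are exactly $T$. Write the $t$-th answer as $a\cdot u_t+b\cdot v_t+\zeta_t$. The vectors $u_t,v_t$ include the scalar factor, are determined by the earlier answers, and one of them is zero. Put
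$$S_t:=\sum_{r\le t}\zeta_ru_r,\qquad S'_t:=\sum_{r\le t}\zeta_rv_r.$$

Let $\Phi$ be the acceptance indicator and $F(a,b):=\mathbb E_{a,b}\Phi$. This function is smooth, with bounded derivatives. The gradients of the log-likelihood in $a$ and $b$ are $S_T$ and $S'_T$. Its mixed second derivative is $-\sum_tu_tv_t^T=0$. Therefore
$$\sum_{i=1}^m\partial_{a_i}\partial_{b_i}F(a,b)=\mathbb E_{a,b}[\Phi\,S_T\cdot S'_T].\tag{8}$$

For fixed $u\in U$, the variable $u\cdot S'_t$ is sub-Gaussian with variance proxy $T\chi^2$, because its coefficients are predictable and bounded by $\chi$. The same holds for $v\cdot S_t$ with $v\in V$. For each $t$, the maximum of the squares of these variables thus has mean at most $CT\chi^2\log(|U|+|V|)$.

The process $S_t\cdot S'_t$ is a martingale with increments $\zeta_t(u_t\cdot S'_{t-1}+v_t\cdot S_{t-1})$. Hence
$$\mathbb E_{a,b}(S_T\cdot S'_T)^2\le CT^2\chi^2\log(|U|+|V|),$$
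which bounds (8) uniformly in $(a,b)$.

Now let $a,b$ be jointly Gaussian and standard, with cross-covariance $rI_m$. By Gaussian integration by parts, the derivative of $\mathbb EF(a,b)$ in $r$ is the mean of (8). Integrating over $0\le r\le1$ proves the lemma. $\square$

### C.2. Reduction to a latent model

A *latent model* consists of a probability space $(E,\gamma)$, probability densities $q(\cdot,z)$ with respect to $\gamma$, and a function $G:E^k\times\mathbb R\to[-1,1]$. We require $q$ to be smooth in $z$, with $q$ and each derivative bounded uniformly on $E\times[0,1]^p$. With $\zeta\sim\mathcal N(0,1)$, its surface is
$$\theta^\circ(z_1,\dots,z_k):=\int\mathbb E\,G(\xi_1,\dots,\xi_k,\zeta)\prod_lq(\xi_l,z_l)\,\gamma(d\xi_l).$$
The model is *admissible* for $\mathcal R$ if $\|\theta^\circ\|_{(\alpha)}<L$. It is admissible for $\mathcal R_s$ if, in addition,
$$\sup_\xi\|q(\xi,\cdot)-1\|_{(s)}<\frac{L-1}{L+1}.$$

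In the associated game, a *player* sees independent uniform covariates $Z_1,\dots,Z_n$. Given these, there are independent hidden items $\xi_i$, with law $q(\cdot,Z_i)\gamma$ for $i\le n$ and law $\gamma$ for $n<i\le n+kM$. The player adaptively queries at most $M$ distinct tuples $(i_1,\dots,i_k)$. Each answer is $G(\xi_{i_1},\dots,\xi_{i_k},\zeta)$, with a fresh $\zeta$. The player then returns $\hat\theta$.

**Lemma 8.** *Consider finitely many priors on latent models, each giving probability at least $0.99$ to admissible models. If the corresponding minimax risk is less than $\delta/1000$, some player satisfies $\mathbb P(\|\hat\theta-\theta^\circ\|_\infty\ge\delta/4)\le0.02$ under every one of these priors.*

*Proof.* Fix a procedure whose maximal risk is below $\delta/1000$, and an admissible model. Identify $\{1,\dots,K\}$ with a subset of $\mathcal X$. Draw a table of independent variables $\xi^*_x\sim\gamma$ and $\zeta^*_{\mathbf x}\sim\mathcal N(0,1)$, for $x\le K$ and $\mathbf x\in\{1,\dots,K\}^k$. Let $Z$ be uniform, and set
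$$g(\mathbf x):=G(\xi^*_{x_1},\dots,\xi^*_{x_k},\zeta^*_{\mathbf x}),\qquad P_z(\{x\}):=\frac{q(\xi^*_x,z)}{K\bar q(z)},\qquad\bar q(z):=\frac1K\sum_{x\le K}q(\xi^*_x,z).$$
Put $g=0$ elsewhere. If $\bar q$ vanishes somewhere, take every $P_z$ uniform instead.

As $K\to\infty$, $\bar q\to1$ and $\theta\prod_l\bar q(z_l)\to\theta^\circ$ in probability, in every Hölder norm. Indeed, each derivative is an average of bounded terms. Terms with disjoint indices are independent, and all but a fraction $O(1/K)$ have the limiting mean. The mean squared error is thus $O(1/K)$ uniformly in the covariates, and Sobolev's inequality gives the claim.

By admissibility, the resulting problem satisfies Assumptions 1 and 2 with probability tending to one. The same holds for Assumption 3 when it is required, because $dP_z/d\mu(x)$ approaches $q(\xi^*_x,z)/\int q(\xi^*_x,z')\,dz'$ in $\|\cdot\|_{(s)}$, uniformly in $x$. Markov's inequality gives
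$$\mathbb P(\|\hat\theta-\theta^\circ\|_\infty\ge\delta/4)\le0.005+o(1).$$

The player simulates this experiment. It gives distinct uniformly random labels $X_i\le K$ to the first $n$ items and runs the procedure. Each new label in $\{1,\dots,K\}$ is assigned the next unused item, and a repeated evaluation receives its earlier answer. Complete the unused part of the table independently.

Take as reference the law under which the table, the covariates and the uniform labels are all independent. The true and the simulated experiments have densities
$$\prod_{i\le n}\frac{q(\xi^*_{X_i},Z_i)}{\bar q(Z_i)}\qquad\text{and}\qquad\frac{\mathbf 1\{\text{labels distinct}\}}{\mathbb P(\text{labels distinct})}\prod_{i\le n}q(\xi^*_{X_i},Z_i),$$
the first expression being valid when $\bar q>0$. Their difference tends to zero in probability, and the second is bounded uniformly in large $K$. Hence the total variation distance tends to zero.

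The player does not depend on the model. Integrating over each prior and using Fatou's lemma, we conclude by taking $K$ large. $\square$

From now on, $1/h$ is an even integer, and $[0,1]^p$ is divided into $N:=h^{-p}$ cubes $Q$ with centers $z_Q$. Let $\varphi_Q$ be rescaled copies of a fixed smooth bump, supported in the interior of $Q$, with $0\le\varphi_Q\le\varphi_Q(z_Q)=1$.

### C.3. Two elementary bounds

We first show that
$$\mathcal R(n,M)\ge\mathcal R_s(n,M)\ge c\,\min(n,M)^{-\alpha/(2\alpha+p)}.\tag{9}$$
Let $\gamma$ be uniform on $\{-1,1\}$, let $G:=\xi_1$, and put $\delta:=c_1h^\alpha$. Compare $q\equiv1$ with the alternatives $q(\xi,z)=1+\delta\xi\varphi_Q(z)$. Since $s\le\alpha$, these models are admissible for small $c_1$. Their surfaces are $0$ and $\delta\varphi_Q(z_1)$.

A player learns at most $\min(n,M)$ of the first $n$ items. Under the null model, some cube therefore contains on average at most $\min(n,M)/N$ of the items learned. By the chain rule, the Kullback divergence from the null to the corresponding alternative is at most $C\delta^2\min(n,M)/N$. Take $h$ of order $\min(n,M)^{-1/(2\alpha+p)}$ and $c_1$ small. Pinsker's inequality then excludes the player of Lemma 8, which proves (9).

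For the remaining bound on $\mathcal R$, let $E$ consist of the cubes and one extra point, with $\gamma$ uniform. Given $z$, the item equals $Q$ with probability $\varphi_Q(z)$, and equals the extra point otherwise. Under the null model, $G$ is a fair random sign. Under the alternative $(Q_1,\dots,Q_k)$, its mean is $\delta$ at that tuple of items and zero elsewhere. The alternative surface is $\delta\prod_l\varphi_{Q_l}(z_l)$, so these models are admissible for $\mathcal R$.

Even if the items are revealed, some tuple of cubes is queried on average at most $M/N^k$ times under the null. The corresponding divergence is at most $C\delta^2M/N^k$. Taking $h$ of order $M^{-1/(2\alpha+kp)}$ gives $\mathcal R(n,M)\ge cM^{-\alpha/(2\alpha+kp)}$.

### C.4. End of the proof of Theorem 5

By (9), we may assume that $\kappa_2>p/\alpha$ and that $M$ is large.

**Choice of the parameters.** Let $\varepsilon:=M^{-1/(2+\kappa_2)}$.

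- If $\alpha<p+4s$ and $\kappa=2p/(p+4s)$, take $h$ of order $\varepsilon^{1/(p+4s)}$.
- Otherwise, take $h$ of order $\varepsilon^{1/\alpha}$. In this case $4s<\alpha$ and $\kappa_2=\min\{2p/\alpha,\,1+(p-4s)/\alpha\}$.

Put $A:=h^s$ and $m:=\lceil A^4/\varepsilon^2\rceil$. In both cases $m\ge c/\varepsilon$, the ratio $A^2/\sqrt m$ is of order $\varepsilon$, and substitution gives
$$\frac{A^2}{\sqrt m}\le Ch^\alpha,\qquad M\le C\,\frac{N^2m}{A^4},\qquad M\le C\,\frac{Nm^{3/2}}{A^2}.\tag{10}$$
Let $C_0$ be a large constant, on which $c$ and $C$ will not depend until the last line. Define
$$\omega:=C_0\log(nM),\qquad\rho:=\frac{A}{\omega^2\sqrt m},\qquad\delta:=\frac{A^2}{\omega^5\sqrt m}.$$

**The models.** Call half of the cubes *left* and the others *right*. Let $\gamma$ be the standard Gaussian law of $\xi=(\xi^L,\xi^R)\in\mathbb R^m\times\mathbb R^m$, and let $[\,\cdot\,]$ denote clipping to $[-1,1]$. Given vectors $a_Q\in\mathbb R^m$, define, for $z$ in a left cube $Q$,
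$$q(\xi,z)\ \propto\ \exp\Big(t(z)\Big[\frac{a_Q\cdot\xi^L}{\omega\sqrt m}\Big]\Big),\qquad t(z):=\frac{A\varphi_Q(z)}{\omega}.$$
In right cubes, use $\xi^R$ instead. Set
$$G(\xi_1,\dots,\xi_k,\zeta):=\Big[\frac{m^{-1/2}\,\xi_1^L\cdot\xi_2^R+\zeta}{\omega}\Big].$$
Under the prior $\Pi_0$, the $a_Q$ are independent $\mathcal N(0,I_m)$. For a left cube $Q$ and a right cube $Q'$, the prior $\Pi_{QQ'}$ is the same except that $a_{Q'}=a_Q$.

**Admissibility.** Under every prior, the event $\mathcal E:=\{\max_Q|a_Q|^2\le2m\}$ has probability at least $1-Ne^{-cm}\ge0.999$. We work on this event.

As a function of a complex variable $t$ with $|t|\le1/2$, the normalized density $q$ is analytic, uniformly bounded, and equal to $1$ at $t=0$. Thus the $z$-derivatives of $q-1$ of order $d\ge0$ are $O(Ah^{-d}/\omega)$. It follows that $\|q(\xi,\cdot)-1\|_{(s)}\le C/\omega$.

Without clipping, an item with covariate $z\in Q$ would be Gaussian, with its left or right half shifted by $\rho\varphi_Q(z)a_Q$. The surface would be
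$$\theta^*(z_1,\dots,z_k):=\delta\sum_{Q\text{ left}}\ \sum_{Q'\text{ right}}\varphi_Q(z_1)\varphi_{Q'}(z_2)\,\frac{a_Q\cdot a_{Q'}}{m}.$$
By (10), $\|\theta^*\|_{(\alpha)}\le C\delta h^{-\alpha}\le C/\omega^5$.

When the items have law $\gamma$, each clipping is active with probability at most $Ce^{-c\omega}$. The unclipped integrands have bounded second moments for complex $|t(z_1)|,|t(z_2)|\le1/2$, and the normalizing constants stay away from zero. By the Cauchy–Schwarz inequality, clipping changes the surface by at most $Ce^{-c\omega}$ on this polydisc. Cauchy's estimates and the chain rule give
$$\|\theta^\circ-\theta^*\|_{(\alpha)}\le Ch^{-\lceil\alpha\rceil}e^{-c\omega}\le\delta/100$$
for large $C_0$. The models are therefore admissible on $\mathcal E$.

The same estimate bounds the total variation distance between the clipped and unclipped laws of an item by $Ce^{-c\omega}$. With unclipped items, the probability that any of the answers needs clipping is at most $C(n+kM)^2e^{-c\omega}$, by a union bound over pairs of items and over the $M$ noises. Removing all the clippings from the game thus changes probabilities by at most $0.01$ under every prior.

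**Selection of a pair of cubes.** Suppose that $\mathcal R_s(n,M)<\delta/1000$. Take the player of Lemma 8, and run it in the unclipped game.

For a left cube $Q$ and a right cube $Q'$, call a query $(i_1,\dots,i_k)$ *relevant* if $Z_{i_1}\in Q$ or $Z_{i_2}\in Q'$, and *direct* if both hold. Items with index above $n$ belong to no cube. Put
$$T:=80M/N,\qquad T':=80M/N^2.$$
On average over $(Q,Q')$, there are at most $4M/N$ relevant queries and $4M/N^2$ direct ones. By Markov's inequality, we can fix a pair for which, under $\Pi_0$, these numbers are at most $T$ and $T'$ with probability at least $0.9$.

Stop the player just before either limit would be exceeded. Let $\Phi=1$ if it is not stopped and $\hat\theta(z_Q,z_{Q'},0,\dots,0)<\delta/2$, and let $\Phi=0$ otherwise.

Since $m$ is large, with probability at least $0.99$ the value of $\theta^\circ$ at this point is below $\delta/4$ under $\Pi_0$, and above $3\delta/4$ under $\Pi_{QQ'}$. Hence
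$$\mathbb E_{\Pi_0}\Phi-\mathbb E_{\Pi_{QQ'}}\Phi\ge0.8.\tag{11}$$

**Reduction to linear measurements.** Write $a:=a_Q$, $b:=a_{Q'}$, and
$$\xi_i^L=x_i+\rho\,t_i\,a,\qquad\xi_j^R=y_j+\rho\,t'_j\,b,$$
where $t_i:=\varphi_Q(Z_i)$ and $t'_j:=\varphi_{Q'}(Z_j)$, both being zero for indices above $n$. The covariates and the vectors $x_i,y_j$ are independent of $(a,b)$, and have the same law under the two priors. We reveal them and condition on them.

Given the covariates, $x_i$ and $y_j$ are independent centered Gaussian vectors with covariances at most $2I_m$. So $\max_{i,j}|x_i\cdot y_j|\le\omega\sqrt m$ with probability at least $0.99$.

Consider a query that begins with $(i,j)$. Multiplying its answer by $\omega$ and subtracting the known term $x_i\cdot y_j/\sqrt m$ leaves
$$\frac{\rho t_i}{\sqrt m}\,a\cdot y_j+\frac{\rho t'_j}{\sqrt m}\,b\cdot x_i+\frac{\rho^2t_it'_j}{\sqrt m}\,a\cdot b+\zeta.\tag{12}$$
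The third term occurs only in direct queries. It is at most $2\rho^2\sqrt m$ in absolute value when $|a|^2,|b|^2\le2m$. For such $(a,b)$, deleting it changes the law of the stopped game by a Kullback divergence of at most
$$2T'\rho^4m\le C\,\frac{MA^4}{N^2m\,\omega^8}\le\frac C{\omega^8},$$
by (10). For large $C_0$, the difference in (11) is therefore still at least $0.7$ after this deletion.

Queries that are not relevant now return pure noise. Put
$$U:=\{\rho\sqrt{2/m}\;y_j\}_j,\qquad V:=\{\rho\sqrt{2/m}\;x_i\}_i.$$
A relevant query is simulated by taking one measurement of $a$ and one of $b$, as in Lemma 6, and dividing their sum by $\sqrt2$. At most $2T$ measurements are used. Outside an event of probability $0.01$, we may take $\chi=2\rho^2\omega/\sqrt m$. Lemma 6 and (10) bound the remaining difference by
$$0.01+CT\chi\sqrt\omega\le0.01+C\,\frac{MA^2}{Nm^{3/2}\,\omega^{5/2}}\le0.01+\frac C{\omega^{5/2}}.$$
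This is less than $0.7$ for large $C_0$, a contradiction. Therefore
$$\mathcal R_s(n,M)\ge\frac{\delta}{1000}\ge c\,\frac{M^{-1/(2+\kappa_2)}}{\log^5(nM)}.$$
Together with C.3, this proves Theorem 5. $\square$

### C.5. Proof of Corollary 7

Apply Theorem 4 with
$$\varepsilon:=C\max\Big\{n^{-\alpha/(2\alpha+p)},\ (M/\log^kM)^{-1/(2+\bar\kappa)}\Big\}.$$
For large $C$, the sample is large enough and the budget is respected. If $\varepsilon>1/3$, use $\hat\theta=0$ instead. This gives upper bounds with exponent $\kappa_k$ for $\mathcal R_s$ and $kp/\alpha$ for $\mathcal R$. With Theorem 5, it proves (iv).

By (1), $\kappa\le2p/\alpha$ if and only if $\alpha\le p+4s$. In that case $\kappa_2=\kappa_k=\kappa$, and otherwise $\kappa_2=2p/\alpha$. This proves (i) and (ii).

Finally, $\kappa=p/\alpha$ if and only if $4s\ge\max(\alpha,2\alpha-p)$. If this holds, then $\kappa_k=p/\alpha$ and the budget $M=n$ suffices. If it fails, then $\kappa_2>p/\alpha$. For $M=n\log^{O(1)}n$, the lower bound of Theorem 5 then exceeds $n^{-\alpha/(2\alpha+p)}$ by a positive power of $n$. This proves (iii). $\square$
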